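# The error of one probe vector in Nyström-preconditioned log-determinant approximation, for every spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimator of Cortinovis and Toni for the regularized log-determinant, which combines a Gaussian Nyström preconditioner of rank $\ell$ with a single Gaussian probe vector. We first give an explicit error bound that is never larger than theirs. We then determine the error itself. For an explicit function $\mathcal V$ built from the eigenvalues and an absolute constant $C$, the mean squared error lies between $\mathcal V(\ell+C)$ and $\mathcal V(\ell-C)$. This holds for every positive semidefinite matrix and every $\ell$, with no multiplicative loss, and the shift in the upper bound cannot be removed. The result also gives the best division of the budget between preconditioning and probing, up to a bounded number of matrix-vector products.

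## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be a symmetric positive semidefinite (SPSD) matrix, available through matrix-vector products (matvecs). The likelihood of a Gaussian process, among other quantities, involves
$$\log\det(A+I)=\operatorname{trace}\log(A+I).$$
For a standard Gaussian matrix $\Omega\in\mathbb R^{n\times\ell}$, define the Nyström approximation, the preconditioner and the preconditioned matrix by
$$\widehat A_\ell=A\Omega(\Omega^TA\Omega)^\dagger\Omega^TA,\qquad \widehat P_\ell=\widehat A_\ell+I,\qquad \widehat M_\ell=\widehat P_\ell^{-1/2}(A+I)\widehat P_\ell^{-1/2}.$$
Cortinovis and Toni [2] draw one more standard Gaussian vector $w$ and approximate
$$\operatorname{trace}\log(A+I)\approx\operatorname{trace}\log\widehat P_\ell+w^T\log(\widehat M_\ell)w.\tag{one-sample}$$
As in their analysis, we take the quadratic form to be exact. The error is then
$$\mathrm{err}(\ell):=\big|\operatorname{trace}\log\widehat M_\ell-w^T\log(\widehat M_\ell)w\big|,\qquad \mathbb E[\mathrm{err}^2(\ell)\mid\Omega]=2\|\log\widehat M_\ell\|_F^2.\tag{1.1}$$
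Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$ and $\bar\Lambda_k=\operatorname{diag}(\lambda_{k+1},\dots,\lambda_n)$. Their main result [2, Theorem 3.2] states that, for $k+p=\ell\ge4$ with $k\ge0$ and $p\ge2$,
$$\mathbb E[\mathrm{err}(\ell)]^2\le2\Big(1+\frac k{p-1}\Big)\log\Big(1+\frac{2e^2\ell}{p^2-1}\|\bar\Lambda_k\|_*+\Big(1+\frac{2k}{p-1}\Big)\|\bar\Lambda_k\|_2\Big)\|\log(\bar\Lambda_k+I)\|_*.\tag{1.2}$$

The law of the error is invariant under orthogonal changes of basis, and $\widehat M_\ell$ acts as the identity on the kernel of $A$. We therefore assume, without loss of generality, that $A$ is diagonal and positive definite. For singular $A$, the letter $n$ stands for the rank. The error vanishes almost surely when $\ell\ge n$.

### 1.1. Contributions

We replace (1.2) by matching upper and lower bounds. For $t\in[0,1]$ set
$$b_i=\frac{\lambda_i}{1+t\lambda_i},\qquad d_i=(1+\lambda_i)b_i.\tag{1.3}$$
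For real $x\in(0,n)$, define $\tau=\tau(x)>0$ and the numbers $r_i,s_i$ by
$$\sum_{i=1}^n\frac{d_i}{d_i+\tau}=x,\qquad r_i=\frac{\tau}{d_i+\tau},\qquad s_i=r_i(1-r_i).\tag{1.4}$$
With $H(t)=-t\log t-(1-t)\log(1-t)$, let
$$\mathcal V(x):=4\int_0^1H(t)\left[\sum_ib_i^2r_i^2+\frac{(\sum_ib_is_i)^2}{\sum_is_i}\right]dt.\tag{1.5}$$
We put $\mathcal V(x)=2\|\log(A+I)\|_F^2$ for $x\le0$ and $\mathcal V(x)=0$ for $x\ge n$. Our main result, Theorem 4.2, gives absolute constants $C$ and $c_0>0$ such that, for all $A$ and $\ell$,
$$\mathcal V(\ell+C)\le\mathbb E[\mathrm{err}^2(\ell)]\le\mathcal V(\ell-C),\qquad c_0\mathcal V(\ell+C)\le\mathbb E[\mathrm{err}(\ell)]^2\le\mathcal V(\ell-C).$$
Thus (1.5) gives the rank needed for any prescribed mean squared error, up to an additive constant. In contrast, (1.2) can be too large by a factor of order $n/\ell$.

We do not evaluate $C$, and our argument would give a large value. We therefore also prove Theorem 2.1, which has small explicit constants and is at least as strong as (1.2) for every $A$, $k$ and $p$.

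### 1.2. Relation with existing literature

Preconditioned stochastic estimation of log-determinants was analyzed for general preconditioners in [17]. The bound (1.2) is the product of a nuclear norm estimate from [13] and a spectral norm estimate based on [5]; see [14] for extensions of the former. The recent methods of [9] and [10] use different estimators. Epperly and Webber [4] found the sharp worst-case nuclear norm error of the Nyström approximation itself. We are not aware of an earlier improvement of (1.2), or of a lower bound matching it.

The equation for $\tau$ in (1.4) is a standard one in random matrix theory. Dereziński, Liang, Liao and Mahoney [3] used it to approximate the mean of a random projector, for sketch sizes below the stable rank. Expressions with the form of the bracket in (1.5) are known as second-order deterministic equivalents. They appear asymptotically in [8], and with dimension-free error estimates for ridge regression in [1, 11]. Those results need spectral hypotheses or have spectrum-dependent error terms. Our contributions are the reduction of $\|\log\widehat M_\ell\|_F^2$ to such expressions, and the bounds with a constant shift, which hold even when the sketch exhibits no concentration.

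Some of our tools are borrowed. Section 2 uses the splitting of $\Omega$ from [6] and Gaussian moment computations of the kind found in [13, 15]. Section 3 differentiates an orthogonal invariance, which is the classical way to derive Schwinger–Dyson equations [12].

### 1.3. Outline

Section 2 proves the explicit bound. Section 3 analyzes the projector onto a weighted Gaussian subspace. Section 4 deduces the main theorem and treats the strategies with no probes or several probes. Section 5 evaluates the bounds analytically on three families of matrices.

## 2. A bound with explicit constants

For $k\ge0$ and $p\ge2$ with $k+p=\ell$, define
$$\Phi(a_1,a_2):=2\Big(1+\frac k{p-1}\Big)\sum_{i>k}\log(1+\lambda_i)\,\log\big(1+a_1\lambda_i+a_2\|\bar\Lambda_k\|_*\big).$$
We need three standard facts.

First, let $\ell<n$ and let $Q$ be an orthonormal basis of $\ker\Omega^T$. The ranges of $A^{1/2}\Omega$ and $A^{-1/2}Q$ are orthogonal complements, so
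$$A-\widehat A_\ell=Q(Q^TA^{-1}Q)^{-1}Q^T.\tag{2.1}$$

Second, Hansen's inequality [7] for the operator monotone function $\log(1+x)$ states that $V^T\log(I+\Xi)V\preceq\log(I+V^T\Xi V)$ whenever $\Xi\succeq0$ and $\|V\|_2\le1$.

Third, let $\Omega_1\in\mathbb R^{k\times\ell}$ be standard Gaussian, $\Sigma=(\Omega_1\Omega_1^T)^{-1}$ and $\sigma_j=\operatorname{trace}\Sigma^j$. The inverse Wishart moments [16] are
$$\mathbb E\sigma_1=\frac k{p-1},\qquad \mathbb E\sigma_2=\frac{k(\ell-1)}{p(p-1)(p-3)},\qquad \mathbb E[\sigma_1^2]=\frac{k^2(p-2)+2k}{p(p-1)(p-3)},\tag{2.2}$$
where the last two formulas require $p\ge4$.

**Theorem 2.1.** *For every SPSD matrix $A$ and $k+p=\ell$ with $k\ge0$,*
$$\mathbb E[\mathrm{err}^2(\ell)]\le\Phi\Big(1+\frac k{p-3},\ \frac k{p(p-3)}\Big)\qquad\text{if }p\ge4,\tag{2.3}$$
$$\mathbb E[\mathrm{err}(\ell)]^2\le\Phi\Big(1+\frac{2k}{p-1},\ \frac k{p-1}\Big)\qquad\text{if }p\ge2.\tag{2.4}$$

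*Proof.* Assume $\ell<n$. Let $\Omega_1$ contain the first $k$ rows of $\Omega$ and $\Omega_2$ the others. Set
$$Z=\Omega_2\Omega_1^\dagger,\qquad T=I+ZZ^T,\qquad \Xi=T^{1/2}\bar\Lambda_kT^{1/2},$$
with $T=I$ if $k=0$. Every $y=(y_1,y_2)\in\ker\Omega^T$ has $y_1=-Z^Ty_2$. Hence $y\mapsto y_2$ is injective on this kernel, and
$$\frac{y^Ty}{y^TA^{-1}y}\le\frac{y_2^TTy_2}{y_2^T\bar\Lambda_k^{-1}y_2}.$$
By (2.1) and the Courant–Fischer theorem, the ordered nonzero eigenvalues of $A-\widehat A_\ell$ are bounded by those of $\Xi$. The same holds for $\widehat M_\ell-I=\widehat P_\ell^{-1/2}(A-\widehat A_\ell)\widehat P_\ell^{-1/2}$, because $\widehat P_\ell\succeq I$.

Hansen's inequality with $V=T^{-1/2}$ gives $\log(I+\Xi)\preceq T^{1/2}\log(I+\bar\Lambda_k)T^{1/2}$. Index the rows of $T$ by $i>k$ and put $\psi(x,y)=x\log(1+y/x)$. Then
$$\begin{aligned}\|\log\widehat M_\ell\|_F^2\le\operatorname{trace}\log^2(I+\Xi)&\le\sum_{i>k}\log(1+\lambda_i)\,e_i^TT^{1/2}\log(I+\Xi)T^{1/2}e_i\\&\le\sum_{i>k}\log(1+\lambda_i)\,\psi\big(T_{ii},(T\bar\Lambda_kT)_{ii}\big).\end{aligned}$$
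The last step is Jensen's inequality for the spectral measure of $\Xi$ at the vector $T^{1/2}e_i$.

Given $\Omega_1$, the rows of $Z$ are independent with law $\mathcal N(0,\Sigma)$. The conditional means of $T_{ii}$, $T_{ii}^2$ and $T_{ij}^2$ for $i\ne j$ are therefore $1+\sigma_1$, $(1+\sigma_1)^2+2\sigma_2$ and $\sigma_2$. Since $\psi$ is jointly concave,
$$\mathbb E[\mathrm{err}^2(\ell)\mid\Omega_1]\le2\sum_{i>k}\log(1+\lambda_i)\,\psi\Big(1+\sigma_1,\ \big((1+\sigma_1)^2+\sigma_2\big)\lambda_i+\sigma_2\|\bar\Lambda_k\|_*\Big).\tag{2.5}$$
For $p\ge4$, (2.2) gives
$$\mathbb E[(1+\sigma_1)^2+2\sigma_2]=\Big(1+\frac k{p-1}\Big)\Big(1+\frac k{p-3}\Big),\qquad\mathbb E\sigma_2=\Big(1+\frac k{p-1}\Big)\frac k{p(p-3)}.$$
A second use of concavity proves (2.3).

For $p\ge2$, we use $\sigma_2\le\sigma_1(1+\sigma_1)$ to bound the right-hand side of (2.5) by
$$2(1+\sigma_1)\sum_{i>k}\log(1+\lambda_i)\log\big(1+(1+2\sigma_1)\lambda_i+\sigma_1\|\bar\Lambda_k\|_*\big).$$
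Take the expected square root, separate the factor $1+\sigma_1$ by Cauchy–Schwarz, and apply Jensen's inequality to the logarithms. This gives (2.4). ∎

Since $\lambda_i\le\|\bar\Lambda_k\|_2$ for $i>k$, a termwise comparison shows that (2.3) implies (1.2) when $p\ge5$, and that (2.4) implies it when $2\le p\le4$.

## 3. Analysis of a weighted Gaussian projection

In this section $D=\operatorname{diag}(d_i)\succ0$ and $B=\operatorname{diag}(b_i)\succeq0$ are arbitrary. The symbols $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide absolute constants only.

Let $\Pi$ be the orthogonal projector onto the range of $D^{1/2}\Omega$, with $\Pi=0$ for $\ell\le0$, and let $R=I-\Pi$. We study
$$f_\nu(\ell):=\operatorname{trace}\big((BR)^\nu\big),\qquad\nu=1,2.$$
For $0<x<n$, take $\tau,r_i,s_i$ from (1.4), and put $\theta_i=1-r_i$ and
$$v=\sum_is_i,\qquad\bar b=\frac1v\sum_ib_is_i,\qquad F_1(x)=\sum_ib_ir_i,\qquad F_2(x)=\sum_ib_i^2r_i^2+v\bar b^2.$$
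Extend $F_\nu$ continuously by $\operatorname{trace}B^\nu$ for $x\le0$ and by $0$ for $x\ge n$. The derivatives with respect to $\log\tau$ are
$$\dot r_i=s_i,\qquad\dot s_i=s_i(1-2r_i),\qquad\dot x=-v.\tag{3.1}$$
They give
$$-F_1'(x)=\bar b,\qquad-F_2'(x)=\bar b^2+\frac2v\sum_ir_is_i(b_i-\bar b)^2.\tag{3.2}$$
In particular, $F_1$ and $F_2$ are nonincreasing.

### 3.1. The entries of the projector

Let $0<\ell<n$ and evaluate all the above quantities at $x=\ell$. Define
$$\Theta=\operatorname{diag}(\theta_i),\quad\bar\Theta=I-\Theta,\quad S=\Theta\bar\Theta,\quad\Delta=\Theta-\Pi=R-\bar\Theta.$$
For a matrix $M$ write $[M]_{ij}=M_{ij}/\sqrt{s_is_j}$, and let $z_{ij}=[\Delta]_{ij}$.

**Lemma 3.1.** *There is an absolute constant $v_0\ge1$ such that, if $v\ge v_0$, then for all $i,j$*
$$\mathbb E[z_{ij}^4]=O(v^{-2}),\qquad\mathbb E[z_{ii}]=O(v^{-1}),$$
*and for $i\neq j$*
$$\mathbb E[z_{ij}^2]=v^{-1}+O(v^{-2}).$$

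*Proof.* **Step 1: algebraic identities.** Set $X=R\Theta$ and $Y=\bar\Theta\Pi$. From $R\Pi=0$ we obtain
$$X=R\Delta=S+\Delta\Theta,\qquad Y=-\Delta\Pi=S-\bar\Theta\Delta,\qquad X^T-Y=\Delta,\qquad\Pi Y-X\Pi=Y,\tag{3.3}$$
and
$$\Delta^2=S+\Theta\Delta-\Delta\bar\Theta.\tag{3.4}$$
By (1.4), $\operatorname{trace}\Delta=0$. Thus $X$ and $Y$ have the same trace, which we call $u$. The trace of (3.4) is $\|\Delta\|_F^2=2u-v$. Therefore
$$u\ge v/2\tag{3.5}$$
for every orthogonal projector $\Pi$ of rank $\ell$.

**Step 2: integration by parts.** For a fixed skew-symmetric matrix $K$, the rotation $\Omega\mapsto\exp(\varepsilon S^{1/2}KS^{1/2})\Omega$ preserves the law of $\Omega$. Let $\mathcal L_K$ denote the derivative at $\varepsilon=0$. The projectors of rank $\ell$ form a compact manifold, so $\mathbb E[\mathcal L_KG]=0$ for every smooth function $G$ of $\Pi$.

Since $D^{1/2}S^{1/2}=\sqrt\tau\,\Theta$ and $S^{1/2}D^{-1/2}=\bar\Theta/\sqrt\tau$, the matrix $D^{1/2}\Omega$ has velocity $\Theta K\bar\Theta D^{1/2}\Omega$. Differentiating the projector gives
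$$\mathcal L_K\Pi=XKY+(XKY)^T.$$
With $K_{ah}=e_ae_h^T-e_he_a^T$, it follows that
$$\sum_{h=1}^n\mathcal L_{K_{ah}}\Pi_{hc}=(X^TY)_{ac}-uY_{ac}+uX_{ca}-(YX^T)_{ac}=u\Delta_{ac}+(X^TY-YX^T)_{ac}.$$
Put $\chi_{ac}=[X^TY-YX^T]_{ac}$ and $\partial_{ac}=(s_as_c)^{-1/2}\sum_h\Pi_{hc}\mathcal L_{K_{ah}}$. Summing $\mathbb E[\mathcal L_{K_{ah}}(\Pi_{hc}G)]=0$ over $h$ yields
$$\mathbb E\big[(uz_{ac}+\chi_{ac})G+\partial_{ac}G\big]=0.\tag{3.6}$$
The derivation $\partial_{ac}$ acts by
$$\partial_{ac}\Delta=-(W+W^T),\qquad W=\frac{Xe_ae_c^T\Pi Y-X\Pi e_ce_a^TY}{\sqrt{s_as_c}}.\tag{3.7}$$

**Step 3: size of the terms.** Fix $i,j$, possibly equal. From now on $a,c\in\{i,j\}$, and $\zeta=\max_{a,c}|z_{ac}|$.

Call a noncommutative polynomial $M$ in $\Theta$ and $\Delta$ *admissible* if each of its monomials contains $\Delta$. In that case call $[M]_{ac}$ an *admissible entry*. By (3.3), $X$ and $Y$ are admissible. Admissibility is preserved by transposition and by multiplication with $\Theta$, $\Delta$ or $\Pi$. Only finitely many polynomials occur below, and they do not depend on $n$, $\ell$ or $D$.

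A monomial with exactly one factor $\Delta$ satisfies $|[M]_{ac}|\le\zeta$. Any other admissible monomial is, up to outer powers of $\Theta$, of the form $\Delta M'\Delta$. Here $\|M'\|_2\le1$, because $\|\Theta\|_2,\|\Delta\|_2\le1$. By (3.4), $(\Delta^2)_{aa}\le s_a(1+\zeta)$, so Cauchy–Schwarz gives $|[M]_{ac}|\le1+\zeta$.

By (3.7) and the product rule, $\sqrt{s_as_c}\,\partial_{ac}M$ is a sum of terms $M_1e_ae_c^TM_2$ and $M_1e_ce_a^TM_2$, with $M_1$ and $M_2$ admissible. Hence the derivative of an admissible entry is a sum of products of two admissible entries. Taking the trace for $M=X$ shows that $\partial_{ac}u$ is a sum of admissible entries. Thus every admissible entry $\xi$ that occurs satisfies
$$|\xi|\lesssim1+\zeta,\qquad|\partial_{ac}\xi|\lesssim(1+\zeta)^2,\qquad\text{and}\qquad|\partial_{ac}u|\lesssim1+\zeta.\tag{3.8}$$

**Step 4: moments.** Use $G=z_{ac}^{2q-1}$ in (3.6), for $q=1,2$, and sum over $a,c$. By (3.5) and (3.8),
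$$v\,\mathbb E[\zeta^{2q}]\lesssim\mathbb E[\zeta^{2q-2}]+\mathbb E[\zeta^{2q}].$$
These moments are finite since $\|\Delta\|_2\le1$. For $v_0$ large enough, the last term can be absorbed on the left. We get $\mathbb E[\zeta^2]\lesssim v^{-1}$ and then $\mathbb E[\zeta^4]\lesssim v^{-2}$, which is the first claim.

Replacing $G$ by $G/u$ in (3.6) gives
$$\mathbb E[z_{ac}G]=\mathbb E\Big[\frac{G\,\partial_{ac}u}{u^2}-\frac{\chi_{ac}G+\partial_{ac}G}u\Big].\tag{3.9}$$
Let $G=\xi\,(v/u)^q$, where $q\in\{0,1,2\}$ and $\xi$ is either $1$ or an admissible entry. By (3.5) and (3.8), the integrand on the right is $O((1+\zeta)^2/v)$. Hence
$$\mathbb E\big[z_{ac}\,\xi\,(v/u)^q\big]=O(v^{-1}).\tag{3.10}$$
This contains the second claim.

**Step 5: off-diagonal second moments.** Let $i\ne j$. By (3.7) and then (3.3),
$$\begin{aligned}-\partial_{ij}z_{ij}&=[X]_{ii}[\Pi Y]_{jj}-[X\Pi]_{jj}[Y]_{ii}+[X]_{ji}[\Pi Y]_{ji}-[X\Pi]_{ij}[Y]_{ij}\\&=1-r_jz_{jj}+z_{ii}\big(\theta_i[\Pi Y]_{jj}+r_i[X\Pi]_{jj}\big)+z_{ij}\big(\theta_i[\Pi Y]_{ji}+r_i[X\Pi]_{ij}\big).\end{aligned}$$
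Take $(a,c)=(i,j)$ and $G=vz_{ij}$ in (3.9). Every term is covered by (3.10), except the one coming from the constant $1$. Therefore
$$v\,\mathbb E[z_{ij}^2]=\mathbb E[v/u]+O(v^{-1}).$$
Finally, the $i$-th diagonal entry of (3.4) reads $\sum_{h=1}^ns_hz_{ih}^2=1+(\theta_i-r_i)z_{ii}$. Taking expectations and using the estimates already proved for each pair $i,h$, we find
$$(1-s_i/v)\,\mathbb E[v/u]=1+O(v^{-1}).$$
So $\mathbb E[v/u]=1+O(v^{-1})$, and the last claim follows. ∎

### 3.2. Converting the error into a shift

The error terms of Lemma 3.1 turn out to be no larger than the change in $F_\nu$ caused by a bounded number of extra columns.

**Lemma 3.2.** *There are absolute constants $v_1\geq1$ and $C_1\in\mathbb N$ such that, if $0<\ell<n$ and $v=v(\ell)\ge v_1$, then for $\nu=1,2$*
$$\mathbb Ef_\nu(\ell)=(1+O(v^{-1}))F_\nu(\ell),\tag{3.11}$$
$$F_\nu(\ell+C_1)\le\mathbb Ef_\nu(\ell)\le F_\nu(\ell-C_1),\qquad\mathbb E\big[\sqrt{f_2(\ell)}\big]^2\gtrsim F_2(\ell).\tag{3.12}$$

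*Proof.* Substituting $R=\bar\Theta+\Delta$ gives
$$f_1-F_1=\sum_ib_is_iz_{ii},\qquad f_2-F_2=2\sum_ib_i^2r_is_iz_{ii}+\sum_{i,j}b_ib_js_is_j\big(z_{ij}^2-v^{-1}\big).$$
Set $\Gamma_1=\bar b$ and $\Gamma_2=\bar b^2+v^{-1}\sum_ib_i^2r_is_i$. Apply Lemma 3.1, using $s_i\le r_i$ for the terms with $i=j$. For an absolute constant $C_0$, we obtain
$$|\mathbb Ef_\nu(\ell)-F_\nu(\ell)|\le C_0\Gamma_\nu(\ell).\tag{3.13}$$
Since $\Gamma_\nu\le F_\nu/v$, this proves (3.11).

By (3.2) and $b_i^2\le2(b_i-\bar b)^2+2\bar b^2$, we have $-F_\nu'\ge\Gamma_\nu/3$. Consider the interval $|x-\ell|\le v(\ell)/2$. It lies in $(0,n)$, because $v(\ell)\le\min\{\ell,n-\ell\}$. By (3.1), $|v'(x)|\le1$, so on this interval
$$|\log\tau(x)-\log\tau(\ell)|\le\int_0^{v(\ell)/2}\frac{dy}{v(\ell)-y}=\log2.$$
Again by (3.1), each of $r_i,s_i,v$ stays within a factor $2$ of its value at $\ell$. Hence $\Gamma_\nu(x)\ge\Gamma_\nu(\ell)/16$ and $-F_\nu'(x)\ge\Gamma_\nu(\ell)/48$. With $C_1=\lceil48C_0\rceil$ and $v_1=\max\{v_0,2C_1\}$, the first part of (3.12) follows from (3.13).

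For the second part, (3.13) gives $\mathbb Ef_2\ge F_2/2$. Moreover,
$$f_2\le2\sum_ib_i^2r_i^2+2\sum_{i,j}b_ib_js_is_jz_{ij}^2,$$
so Minkowski's inequality and Lemma 3.1 give $\mathbb E[f_2^2]\lesssim F_2^2$. We conclude by applying to $\xi=f_2$ the Hölder inequality
$$\mathbb E[\xi]^3\le\mathbb E[\sqrt\xi]^2\,\mathbb E[\xi^2],\qquad\xi\ge0.\tag{3.14}$$
∎

### 3.3. Removing the assumption on $v$

Rapid decay or spectral gaps can make $v$ small, even for large $\ell$. We increase $v$ by appending a bounded number of artificial coordinates.

**Lemma 3.3.** *There is an absolute constant $C\in\mathbb N$ such that, for all $D$, $B$, all integers $\ell\ge0$ and $\nu=1,2$,*
$$F_\nu(\ell+C)\le\mathbb Ef_\nu(\ell)\le F_\nu(\ell-C),\qquad\mathbb E\big[\sqrt{f_2(\ell)}\big]^2\gtrsim F_2(\ell+C).$$

*Proof.* For $\delta>0$ and $q\in\mathbb N$, let $\widetilde D=D\oplus\delta I_{2q}$ and $\widetilde B=B\oplus0$. A tilde marks the quantities associated with these matrices. We claim that, for every integer $\ell$,
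$$\widetilde f_\nu(\ell+2q)\le_{\rm st}f_\nu(\ell)\le_{\rm st}\widetilde f_\nu(\ell),\tag{3.15}$$
where $\le_{\rm st}$ is stochastic domination.

The claim is trivial for $\ell\le0$. Otherwise, let $\Omega$ and $\Psi$ be the first $n$ and the last $2q$ rows of the enlarged Gaussian matrix. The leading $n\times n$ block of $\widetilde R$ satisfies
$$y^T\widetilde R_{11}y=\min_g\ \big(\|y-D^{1/2}\Omega g\|^2+\delta\|\Psi g\|^2\big).$$
Also, $\widetilde f_\nu=\operatorname{trace}((B^{1/2}\widetilde R_{11}B^{1/2})^\nu)$ is monotone in $\widetilde R_{11}\succeq0$. With $\ell$ columns, dropping the term $\delta\|\Psi g\|^2$ proves the right inequality. With $\ell+2q$ columns, restrict $g$ to $\ker\Psi$. If $V$ is an orthonormal basis of this kernel, chosen as a function of $\Psi$, then $\Omega V$ is an $n\times\ell$ standard Gaussian matrix. This proves the left inequality.

The same inequalities hold for the deterministic functions. To see this, repeat each pair $(d_i,b_i)$ exactly $J$ times and use $J\ell$ columns. For $0<\ell<n$ this leaves $\tau$ unchanged and multiplies $v$ and $F_\nu$ by $J$. By (3.11), the corresponding value of $J^{-1}\mathbb Ef_\nu$ tends to $F_\nu(\ell)$ as $J\to\infty$. For other $\ell$ this limit is trivial. Applying (3.15) to the repeated data, with $2Jq$ appended coordinates, gives in the limit
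$$\widetilde F_\nu(\ell+2q)\le F_\nu(\ell)\le\widetilde F_\nu(\ell)\qquad\text{for every integer }\ell.\tag{3.16}$$

Now fix $q=\lceil2v_1\rceil$ and $C=C_1+2q$.

The upper bound is trivial if $\ell\le C$ or $\ell\ge n$. Otherwise choose $\delta=\tau(\ell-q)$. Then $\widetilde\tau(\ell)=\delta$, each new coordinate has $\theta_i=1/2$, and $\widetilde v(\ell)\ge q/2\ge v_1$. By (3.15), (3.12) and (3.16),
$$\mathbb Ef_\nu(\ell)\le\mathbb E\widetilde f_\nu(\ell)\le\widetilde F_\nu(\ell-C_1)\le F_\nu(\ell-C).$$

The lower bounds are trivial if $\ell+C\ge n$. Otherwise choose $\delta=\tau(\ell+q)$, so that $\widetilde\tau(\ell+2q)=\delta$ and $\widetilde v(\ell+2q)\ge v_1$. The same three relations give
$$\mathbb Ef_\nu(\ell)\ge\mathbb E\widetilde f_\nu(\ell+2q)\ge\widetilde F_\nu(\ell+C)\ge F_\nu(\ell+C)$$
and
$$\mathbb E\big[\sqrt{f_2(\ell)}\big]^2\ge\mathbb E\Big[\sqrt{\widetilde f_2(\ell+2q)}\Big]^2\gtrsim\widetilde F_2(\ell+2q)\ge F_2(\ell+C).$$
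∎

## 4. Two-sided bounds for the Nyström preconditioner

From now on $b_i$ and $d_i$ are given by (1.3). We write $f_{\nu,t}$ and $F_{\nu,t}$ to show the dependence on $t$. In this notation, $\mathcal V(x)=4\int_0^1H(t)F_{2,t}(x)\,dt$.

### 4.1. Analysis of the one-sample strategy

The next lemma links $\widehat M_\ell$ to Section 3. Its weights are nonnegative, so both upper and lower bounds can be integrated.

**Lemma 4.1.** *Almost surely,*
$$\operatorname{trace}\log\widehat M_\ell=\int_0^1f_{1,t}(\ell)\,dt,\qquad\|\log\widehat M_\ell\|_F^2=2\int_0^1H(t)f_{2,t}(\ell)\,dt.$$

*Proof.* Assume $\ell<n$, since otherwise all terms vanish. Let $G=(A+I)^{-1}$, and let $\mu_j$ be the eigenvalues of $\widehat M_\ell$ that exceed $1$. The nonzero eigenvalues of $(A-\widehat A_\ell)G=I-\widehat P_\ell G$ are $\rho_j=1-1/\mu_j$. By (2.1), they are the eigenvalues of $(Q^TA^{-1}Q)^{-1}Q^TGQ$.

The definitions (1.3) give
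$$D^{-1}=A^{-1}-(1-t)G,\qquad D^{-1/2}BD^{-1/2}=G.$$
We also have $R=D^{-1/2}Q(Q^TD^{-1}Q)^{-1}Q^TD^{-1/2}$. Thus the nonzero eigenvalues of $BR$ are the eigenvalues of $(Q^TD^{-1}Q)^{-1}Q^TGQ$, namely
$$\frac{\rho_j}{1-(1-t)\rho_j}=\frac1{y_j+t},\qquad y_j:=\frac1{\mu_j-1}.$$
The first identity follows from $\log(1+1/y)=\int_0^1(y+t)^{-1}dt$. Squaring this formula, we get
$$\log^2(1+1/y)=2\iint_{0<t_1<t_2<1}\frac1{t_2-t_1}\int_{t_1}^{t_2}\frac{dt}{(y+t)^2}\,dt_1\,dt_2=2\int_0^1\frac{H(t)}{(y+t)^2}\,dt,$$
because $\int_0^t\int_t^1(t_2-t_1)^{-1}dt_2\,dt_1=H(t)$. Summing over $y=y_j$ gives the second identity. ∎

We can now prove the main result.

**Theorem 4.2.** *There are absolute constants $C\in\mathbb N$ and $c_0>0$ such that, for every SPSD matrix $A$ and every integer $\ell\ge0$,*
$$\mathcal V(\ell+C)\le\mathbb E[\mathrm{err}^2(\ell)]\le\mathcal V(\ell-C)\tag{4.1}$$
*and*
$$c_0\,\mathcal V(\ell+C)\le\mathbb E[\mathrm{err}(\ell)]^2\le\mathcal V(\ell-C).\tag{4.2}$$

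*Proof.* By (1.1) and Lemma 4.1,
$$\mathbb E[\mathrm{err}^2(\ell)]=4\int_0^1H(t)\,\mathbb Ef_{2,t}(\ell)\,dt.$$
Applying Lemma 3.3 for each $t$ gives (4.1), and hence the upper bound in (4.2).

Given $\Omega$, the error is distributed as $|\sum_j(g_j^2-1)\log\mu_j|$ with independent standard normal $g_j$. Its fourth moment is
$$12\|\log\widehat M_\ell\|_F^4+48\sum_j\log^4\mu_j\le60\|\log\widehat M_\ell\|_F^4.$$
By (3.14), $\mathbb E[\mathrm{err}(\ell)\mid\Omega]\ge\sqrt{2/15}\,\|\log\widehat M_\ell\|_F$. Lemma 4.1, Minkowski's integral inequality and Lemma 3.3 now give
$$\mathbb E\big[\|\log\widehat M_\ell\|_F\big]^2\ge2\int_0^1H(t)\,\mathbb E\Big[\sqrt{f_{2,t}(\ell)}\Big]^2dt\gtrsim\mathcal V(\ell+C).$$
This proves the lower bound in (4.2). ∎

Consequently, any valid upper bound on the mean squared error at rank $\ell$ is at least as large as our upper bound at rank $\ell+2C$, for the same matrix. For bounds on $\mathbb E[\mathrm{err}(\ell)]^2$, the same holds up to the factor $c_0$.

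### 4.2. Comparison with no probes and several probes

The low-rank strategy omits the probe. Its error is $\operatorname{trace}\log\widehat M_\ell$.

The $\alpha$-rank strategy of [2] averages $N$ independent probes, each charged $m$ matvecs. With a total budget $\ell_{\rm tot}$ and $1\le N\le\ell_{\rm tot}/m$, its mean squared error is
$$\mathrm{mse}(\ell_{\rm tot},N)=\frac1N\,\mathbb E[\mathrm{err}^2(\ell_{\rm tot}-Nm)].$$

**Corollary 4.3.** *Let $\mathcal U(x)=\int_0^1F_{1,t}(x)\,dt$. Then*
$$\mathcal U(\ell+C)\le\mathbb E[\operatorname{trace}\log\widehat M_\ell]\le\mathcal U(\ell-C).$$
*Moreover, let $N_*$ minimize $\mathcal V(\ell_{\rm tot}-Nm-C)/N$ over the integers $1\le N\le\ell_{\rm tot}/m$. Then*
$$\mathrm{mse}(\ell_{\rm tot},N_*)\le\mathrm{mse}(\ell_{\rm tot}-2C,N)\qquad\text{for all }1\le N\le(\ell_{\rm tot}-2C)/m.$$

*Proof.* The first statement follows from Lemmas 4.1 and 3.3 with $\nu=1$. For the second, (4.1) and the choice of $N_*$ give
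$$\mathrm{mse}(\ell_{\rm tot},N_*)\le\frac{\mathcal V(\ell_{\rm tot}-N_*m-C)}{N_*}\le\frac{\mathcal V(\ell_{\rm tot}-Nm-C)}N\le\mathrm{mse}(\ell_{\rm tot}-2C,N).$$
∎

Thus, given the spectrum, $\mathcal V$ selects the number of probes at a loss of at most $2C$ matvecs.

## 5. Examples

### 5.1. Flat spectrum

Let $A=\lambda I$ and $0\le x\le n$. Then $\mathcal V(x)=2(n-x)\log^2(1+\lambda)$, and $\mathcal V(\ell)$ is the exact mean squared error. As $\lambda\to0$, the right-hand side of (1.2) is at least
$$(1-o(1))\,4e^2(n-\ell)^2\lambda^2/\ell$$
for every choice of $k$ and $p$. It therefore exceeds the true value by a factor of at least about $2e^2(n-\ell)/\ell$.

### 5.2. Algebraic decay

Let $\lambda_i=\lambda_1i^{-\gamma}$, with $\lambda_1>0$ and $\gamma>1$ fixed, and let $\ell\to\infty$ with $n/\ell\to\infty$. We have $\lambda_i\le d_i\le(1+\lambda_i)\lambda_i$. For $\tau=a^\gamma\lambda_\ell$ with $a>0$ fixed, dominated convergence gives, uniformly in $t$,
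$$\frac1\ell\sum_i\theta_i^\nu\to\frac1a\int_0^\infty\frac{dy}{(1+y^\gamma)^\nu}.$$
The integral equals $\kappa:=(\pi/\gamma)/\sin(\pi/\gamma)$ for $\nu=1$, and $(1-1/\gamma)\kappa$ for $\nu=2$. The sums are monotone in $\tau$, so at $x=\ell\pm C$ we obtain
$$\tau\sim\kappa^\gamma\lambda_\ell,\qquad\sum_i\theta_i^2\sim(1-1/\gamma)\ell,\qquad v\sim\ell/\gamma.$$
Moreover $b_ir_i=\tau\theta_i/(1+\lambda_i)$, and the factors $1+\lambda_i$ do not affect the limits. Hence $F_{1,t}\sim\ell\tau$ and $F_{2,t}\sim(\gamma-1)\ell\tau^2$. Since $\int_0^1H=1/2$, Theorem 4.2 and Corollary 4.3 yield
$$\mathbb E[\mathrm{err}^2(\ell)]\sim2(\gamma-1)\kappa^{2\gamma}\,\ell\lambda_\ell^2,\qquad\mathbb E[\operatorname{trace}\log\widehat M_\ell]\sim\kappa^\gamma\,\ell\lambda_\ell.\tag{5.1}$$

The first test matrix of [2] has $\gamma=2$. For this decay, the leading coefficients of $\ell\lambda_\ell^2$ are as follows.

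| Quantity | Coefficient |
|---|---|
| Bound (1.2), with $k\sim a\ell$ and $0<a<1$ | at least $4e^2/(a^2(1-a)^3)>855$ |
| Bound (2.3), with $k\sim\ell/2$ | $160/3\approx53.3$ |
| Both sides of (4.1) | $\pi^4/8\approx12.2$ |

Now keep $m$ fixed and spend a fraction $\alpha$ of a large budget on the preconditioner. By (5.1), the mean squared error is asymptotically proportional to $\alpha^{1-2\gamma}/(1-\alpha)$, which is smallest at $\alpha=1-1/(2\gamma)$. For $\gamma=2$ this is $3/4$, the fraction selected experimentally in [2].

### 5.3. A spectral gap

This example shows that the upper bound in (4.1) fails for every shift smaller than $3$, even if a constant factor is allowed.

Fix $\ell\ge4$ and let $n=\ell+1$ and $A=I_{\ell-3}\oplus\varepsilon I_4$ with $0<\varepsilon<1$. Then $Q$ is a single uniformly distributed unit vector. The squared norm $\eta$ of its last four entries has law $\mathrm{Beta}(2,(\ell-3)/2)$, so $\mathbb E[\eta^{-2}]=\infty$. By the proof of Lemma 4.1, the only eigenvalue $\mu>1$ of $\widehat M_\ell$ satisfies
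$$\mu-1=\frac{Q^T(A+I)^{-1}Q}{Q^TA^{-1}(A+I)^{-1}Q}\ge\frac{\varepsilon}{2(\varepsilon+\eta)}.$$
Fatou's lemma gives $\varepsilon^{-2}\,\mathbb E[\mathrm{err}^2(\ell)]\to\infty$ as $\varepsilon\to0$.

On the other hand, fix $x\in(\ell-3,n)$. Equation (1.4) forces $\tau\le C_x\varepsilon$, uniformly in $t$, for a constant $C_x$ independent of $\varepsilon$. The last four $\theta_i$ then tend to $(x-\ell+3)/4\in(0,1)$, so $v$ stays bounded away from zero. Since $b_is_i\le b_ir_i\le\tau$, the quantity $\varepsilon^{-2}\mathcal V(x)$ stays bounded. Hence $\mathbb E[\mathrm{err}^2(\ell)]/\mathcal V(x)\to\infty$.

## 6. Conclusions

We sharpened the error bound of [2] for the one-sample strategy with explicit constants. We then showed that its mean squared error is given by the spectral formula (1.5), up to a bounded change in the rank of the preconditioner. No assumption on the dimension, conditioning or spectral decay is needed, and the same analysis covers the low-rank and multi-probe strategies.

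The best value of the shift remains open, and Section 5.3 shows that it is at least $3$. Like (1.2), our results concern exact quadratic forms, so the Lanczos quadrature error must be added in an implementation.
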